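# The Simplicial and Conical Algorithms with ω-Subdivisions Need Not Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial branch and bound algorithm with ω-subdivisions is known to converge for concave minimization over a polytope. We show that, with zero tolerance, it need not be finite. Whatever the selection rule, it runs forever on a strictly concave quadratic program in every dimension $n\ge4$, and on a nonempty open set of such programs in every dimension $n\ge6$. The conical algorithm with ω-subdivisions runs forever on an example in dimension 7. On the other hand, if the slack variables are included in the subdivided space, a radial rule that uses only linear programs solves every quadratic program with $n$ variables and bounded feasible set exactly, in a tree of depth at most $n+1$.

**Keywords:** general quadratic programming problem, concave minimization, branch and bound algorithm, ω-subdivision, finite termination

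## 1. Introduction

The subject of this article is the problem

$$\min\{f(x)=xQx+qx:\ Ax\le b,\ x\ge0\},\tag{QP}$$

with $n$ variables, $m$ rows in $A$, and a nonempty bounded feasible set $D$. Its optimal value is denoted by $f^*$, and $e$ is a vector of ones.

Simplicial and conical algorithms for such problems can subdivide in two ways. Bisection shrinks the partition sets to points. The ω-subdivision splits radially at the solution of the bounding linear program, and need not shrink them. Horst and Thoai [7] proved convergence of their algorithm for (QP) when the sets shrink to points, but reported better results with a heuristic that prefers radial steps. It is therefore natural to ask what radial steps alone can achieve.

For concave $f$ this question goes back to the conical algorithm of Tuy [15] and the simplicial algorithm of Horst [6] (cf. [8]). Zwart [16] showed that Tuy's first version, whose cones may overlap, can cycle. For the partitioning versions with ω-subdivisions, convergence was established much later. This was done by Jaumard and Meyer [9] and Locatelli [11] for cones, and by Locatelli and Raber [12] for simplices (see also Kuno and Buckland [10]).

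Since a concave function attains its minimum at a vertex, one expects more than convergence, namely termination at an exact solution. Locatelli and Raber [13] proved this for the simplicial algorithm under assumptions on the initial simplex, one of which is that each of its vertices violates at most one constraint. Other finite methods change the algorithm [2, 14]. To our knowledge, it has remained open whether the unmodified algorithms are always finite.

The purpose of this article is to show that they are not, even for strictly concave quadratic functions. The simplicial algorithm fails in every dimension $n\ge4$. For $n\ge6$ it fails on an open set of data with a unique, nondegenerate optimal vertex, so that a small perturbation does not help. In these examples it never even generates the optimal vertex. Its subdivision points approach that vertex along six edges of $D$ in cyclic order. The conical algorithm fails on an example in dimension 7.

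We also show how finiteness can be obtained with radial steps only. If the slack variables are included in the subdivided space, ω-subdivision is finite for every concave function. In the same space, the bound of [7] yields a finite algorithm for arbitrary $Q$, provided that the subdivision point is the solution of a matrix game. This choice of point adapts an idea from copositivity testing, due to Gaddum [5] and developed by Dickinson [4]. For simplicial partitions in that setting see Bundfuss and Dür [1]. The finite algorithm of Burer and Vandenbussche [3] for (QP) branches instead on the optimality conditions.

Section 2 states the algorithm. Section 3 constructs the infinite runs, and Section 4 gives the finite implementations. Section 5 contains a numerical illustration.

## 2. The algorithm

Let $f$ be concave. For a simplex $S$, let $\ell_S$ be the affine function that agrees with $f$ at the vertices of $S$. Put

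$$\mu(S)=\min\{\ell_S(x):x\in S\cap D\},\tag{LP}$$

and let $\omega(S)$ be an optimal solution. If $S\cap D=\emptyset$, put $\mu(S)=+\infty$. The *radial subdivision* of $S$ at a point $\omega\in S$ consists of the simplices obtained by substituting $\omega$ for one vertex at which $\omega$ has a positive barycentric coordinate.

**Initialization:**

> Choose an $n$-simplex $S^0\supseteq D$ and solve (LP) for $S^0$;
> Set $\mathcal S\leftarrow\{S^0\}$ and $\gamma\leftarrow f(\omega(S^0))$.

**while** some $S\in\mathcal S$ satisfies $\mu(S)<\gamma$ **do**

> Select such an $S$ and replace it in $\mathcal S$ by its radial subdivision at $\omega(S)$;
> Solve (LP) for each new simplex, and update $\gamma$ with the solutions found.

**end while**

The selection rule is arbitrary, and arithmetic is exact. We also allow $\gamma$ to be lowered at any time by means of other feasible points.

**Theorem 2.1** *Let $S^0,S^1,\dots$ be simplices such that, for every $k$, problem* (LP) *for $S^k$ has a unique solution, $\mu(S^k)<f^*$, and $S^{k+1}$ belongs to the radial subdivision of $S^k$ at $\omega(S^k)$. Then the algorithm started at $S^0$ does not terminate.*

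**Proof:** By induction, $\mathcal S$ always contains one of the $S^k$. This simplex satisfies $\mu(S^k)<f^*\le\gamma$. □

## 3. Construction of infinite runs

### Initial simplex and radial simplex division

Coordinates in $\mathbb R^6$ are numbered modulo 6, and $e^k$ is the $k$-th unit vector. Define

$$u^1=(7,4,-2,-5,-2,4),\quad u^2=(-2,4,7,4,-2,-5),\quad u^3=(-2,-5,-2,4,7,4).$$

A cyclic shift by two places permutes these vectors, and their mean is $e$. The basic example is

$$f(x)=2ex-\|x\|^2,\qquad S^0=\Big[\tfrac{e^0}{2},\tfrac{e^1}{4},\tfrac{e^2}{8},\tfrac{e^3}{16},-u^1,-u^2,-u^3\Big],\qquad D=S^0\cap\mathbb R^6_+ .\tag{1}$$

Here $f(-u^j)=-126$. On $D$ we have $0\le ex\le\frac12$, and hence $f(x)\ge\frac32ex$. So the origin is the unique minimizer and $f^*=0$.

The construction rests on the vectors

$$r^k=2e^k+3e^{k+1}+2e^{k+2}-e^{k+4}.\tag{2}$$

One checks that $9r^0=4u^1+4u^2+u^3$ and $9r^1=2u^1+5u^2+2u^3$. By shifting, every $r^k$ is a convex combination of $u^1,u^2,u^3$ with positive weights. Moreover,

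$$3(e^k+e^{k+1}-e^{k+3}-e^{k+4})=r^k-r^{k+2},\tag{3}$$

$$3(e^k+2e^{k+1}+2e^{k+2}+e^{k+3})=r^k+r^{k+1}+e.\tag{4}$$

Let $E$ be the plane spanned by $u^1-u^2$ and $u^1-u^3$. The vectors (3) for $k$ and $k+1$ are independent and lie in $E$, so they span it. Consequently, for each $k$,

$$yu^1=yu^2=yu^3\iff y_k+y_{k+1}=y_{k+3}+y_{k+4}\ \text{ and }\ y_{k+1}+y_{k+2}=y_{k+4}+y_{k+5}.\tag{5}$$

If $y$ is orthogonal to $e^k,e^{k+1},e^{k+2},u^1,u^2,u^3$, then $y_{k+4}=0$ by (2), and then $y=0$ by (5). These six vectors therefore form a basis.

### Lower bound estimation

Call $(z_0,z_1,z_2,z_3)$ *admissible* if

$$1\le z_0\le z_1\le z_2\le z_3,\qquad \tfrac32(z_0+z_1)\le z_3\le\tfrac95(z_0+z_1+z_2).$$

For example, $(2,4,8,16)$ is admissible. The next lemma solves (LP) for a family of simplices that reproduces itself under radial subdivision.

**Lemma 3.1** *There is $\delta>0$ with the following property. Let $k$ be an integer, let $(z_0,\dots,z_3)$ be admissible, and let*

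$$S=[g^0/z_0,\dots,g^3/z_3,\ v^1,v^2,v^3],\qquad \|g^i-e^{k+i}\|\le\delta,\quad\|v^j+u^j\|\le\delta .$$

*Let $\ell$ be an affine function with*

$$\varphi_i:=z_i\,\ell(g^i/z_i)\in[1,3]\quad(i=0,\dots,3),\qquad |\ell(v^j)+126|\le\delta\quad(j=1,2,3).$$

*Then $S$ is a simplex with the origin in its interior. Moreover, with $\lambda(x)$ denoting the barycentric coordinate of $x$ at $g^3/z_3$, the following hold.*

*(a) There is $z_4$ such that $(z_1,\dots,z_4)$ is admissible and $\omega=e^{k+4}/z_4$ satisfies $\lambda(\omega)=0$. The other six barycentric coordinates of $\omega$ are positive.*

*(b) There are $\kappa>0$, $\eta>0$ and $y\in\mathbb R^6$, with $y_{k+4}=0$ and all other coordinates of $y$ in $(0,64]$, such that*

$$\ell(x)=-\kappa+yx+\eta\lambda(x).\tag{6}$$

*(c) The point $\omega$ is the unique minimizer of $\ell$ on $S\cap\mathbb R^6_+$, and $\ell(\omega)=-\kappa$.*

**Proof:** For small $\delta$ the vectors $g^0,g^1,g^2,v^1,v^2,v^3$ form a basis. By (4), $-g^3$ has positive coefficients in this basis. Hence $S$ is a simplex with the origin in its interior.

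(a) Write

$$e^{k+4}=\sum_{i=0}^2a_ig^i+\sum_{j=1}^3\beta_jv^j,\qquad z_4=\sum_{i=0}^2a_iz_i+\sum_{j=1}^3\beta_j .$$

For $\delta=0$, (2) gives $(a_0,a_1,a_2,\sum\beta_j)=(2,3,2,1)$ and $\beta_j>0$. For small $\delta$ these four numbers change by at most $0.1$, and the $\beta_j$ stay positive. The barycentric coordinates of $\omega$ are $a_iz_i/z_4$, $0$ and $\beta_j/z_4$.

We have $z_4\ge1.9(z_0+z_1+z_2)$, which gives $z_4\ge z_3$ and $z_4\ge\frac32(z_1+z_2)$. Since $z_0,z_1\ge1$, we also have

$$z_4-1.8(z_1+z_2)\le2.1z_0+1.3z_1+0.3z_2+1.1\le2.25(z_0+z_1)+0.3z_3\le1.8z_3 .$$

Thus $(z_1,\dots,z_4)$ is admissible.

(b) Put $\kappa=-\ell(\omega)$, so that

$$\kappa z_4=-\sum_{i=0}^2a_i\varphi_i-\sum_{j=1}^3\beta_j\ell(v^j).\tag{7}$$

Define $y$ and $\eta$ by

$$yg^i=\varphi_i+\kappa z_i\ \ (i=0,1,2),\qquad yv^j=\ell(v^j)+\kappa,\qquad \eta z_3=\varphi_3+\kappa z_3-yg^3 .\tag{8}$$

Then (6) holds at all seven vertices, and hence everywhere. Evaluating it at $\omega$ gives $y_{k+4}=0$.

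Suppose first that $\delta=0$. By (7),

$$\kappa z_4=126-2\varphi_0-3\varphi_1-2\varphi_2\ge105 .$$

The three numbers $yu^j$ all equal $126-\kappa$. So (8) and (5) give

$$y_{k+i}=\varphi_i+\kappa z_i\ \ (i=0,1,2),\qquad y_{k+3}=y_k+y_{k+1},\qquad y_{k+5}=y_{k+1}+y_{k+2}.$$

These five numbers are at least 1. They are at most 63, because $2y_k+3y_{k+1}+2y_{k+2}=yr^k=126-\kappa$.

Admissibility gives $z_3\ge3$ and $z_3-z_0-z_1\ge z_3/3$. It also gives $z_4\le3(z_0+z_1)+2z_2+1\le\frac{13}3z_3$. Therefore

$$\eta z_3=\varphi_3-\varphi_0-\varphi_1+\kappa(z_3-z_0-z_1)\ge-5+\tfrac{105}{13}>3 .$$

Now let $\delta>0$, and compare with the case $\delta=0$ for the same $k$, $z_0,\dots,z_3$ and $\varphi_0,\dots,\varphi_3$. The coefficients $a_i,\beta_j$ do not depend on the $z_i$ or the $\varphi_i$, and there are only six residues $k$. Hence the following hold uniformly as $\delta\to0$:

- the change in $\kappa z_4$ tends to 0;
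- the ratio of the two values of $z_4$ tends to 1.

Since $1\le z_i\le z_4$ and $\kappa z_4$ is bounded, the numbers $\kappa$ and $\kappa z_i$ are bounded, and their changes also tend to 0 uniformly. By (8), the same is true of $y$ and $\eta z_3$. The estimates above have fixed margins, so (b) holds for all sufficiently small $\delta$.

(c) By (6), $\ell\ge-\kappa$ on $S\cap\mathbb R^6_+$. Equality holds exactly when $x$ is a nonnegative multiple of $e^{k+4}$ and $\lambda(x)=0$. Since $\lambda(0)>0$, the only such point is $\omega$. □

### Nontermination of the simplicial algorithm

Let $\Delta=\{x\in\mathbb R^n:x\ge0,\ ex\le1\}$.

**Theorem 3.2** *For every $n\ge6$ there is a nonempty open set of data $(Q,q,A,b)$, with $Q$ symmetric negative definite and $A\in\mathbb R^{6\times n}$, for which the problem*

$$\min\{xQx+qx:\ x\in\Delta,\ Ax\le b\}$$

*has the following properties.*

*(i) It has a unique minimizer $x^*$, which is a nondegenerate vertex.*

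*(ii) The algorithm of Section 2 started at $\Delta$ does not terminate, for any selection rule, even if $\gamma=f^*$ from the outset.*

*(iii) No problem* (LP) *solved by the algorithm returns $x^*$.*

*For $n=4$ and $n=5$ there are a strictly concave quadratic program with rational data and an initial simplex for which the algorithm does not terminate, again for any selection rule.*

**Proof:** *The case $n=6$.* Map $S^0$ of (1) affinely onto $\Delta$. This gives rational data of the required form, the six rows of $Ax\le b$ being the images of the constraints $x\ge0$ in (1).

Consider any nearby data. Use the six slacks as coordinates, and subtract a constant so that $f(0)=0$. The initial simplex becomes

$$S^0=[w^0,w^1,w^2,w^3,v^1,v^2,v^3],$$

with $w^i$ close to $e^i/2^{i+1}$ and $v^j$ close to $-u^j$. The feasible set is $S^0\cap\mathbb R^6_+$, and the coefficients of $f$ are close to those in (1). Hence, for all data in some neighbourhood:

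- $f(x)\ge ex$ on $D$;
- $|f(v^j)+126|\le\delta$;
- $2^{i+1}f(w^i)\in[1,3]$ for $i=0,\dots,3$;
- $zf(e^l/z)\in[1,3]$ for all $l$ and all $z\ge2$.

The first property proves (i), since the origin is interior to $S^0$.

Start with $(z_0,\dots,z_3)=(2,4,8,16)$ and apply Lemma 3.1 repeatedly, with $\ell=\ell_{S^k}$ and

$$S^k=[w^k,w^{k+1},w^{k+2},w^{k+3},v^1,v^2,v^3].$$

Since $S^k\subseteq S^0$, we have $S^k\cap D=S^k\cap\mathbb R^6_+$. By the lemma, (LP) has the unique solution $w^{k+4}=e^{k+4}/z_{k+4}$, and $\mu(S^k)<0=f^*$. This solution has a positive barycentric coordinate at $w^k$, so $S^{k+1}$ belongs to the radial subdivision of $S^k$. The new quadruple is admissible and $z_{k+4}\ge2$, so the lemma applies to $S^{k+1}$. Theorem 2.1 now gives (ii).

Every other simplex in the subdivision of $S^k$ meets $S^{k+1}$ in a facet opposite to one of the seven listed vertices. The origin has positive barycentric coordinates at all of them, so it lies in no such simplex. It also differs from every $w^{k+4}$. This proves (iii).

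*The case $n>6$.* Add variables $s\in\mathbb R^{n-6}$. Add $2es-\|s\|^2$ to the objective in (1), and add the unit vectors $p^l$ of the new variables to $S^0$ as further vertices. For nearby data, use as coordinates the six slacks $x$ and the barycentric coordinates $s_l$ at the vertices $p^l$.

The seven original vertices then lie in $\{s=0\}$, the $x$-part $x(p^l)$ of $p^l$ is small, and $f(p^l)$ is close to 1. On $D$ we have $f\ge\frac12(ex+es)$, which gives (i). For the simplex spanned by $S^k$ and the $p^l$, formula (6) acquires the term $\sum_l\eta_ls_l$, where

$$\eta_l=f(p^l)+\kappa-y\,x(p^l).$$

These coefficients are positive, because $y$ is bounded independently of $k$. So the solutions of (LP) are unchanged, and (ii) and (iii) follow as before.

*The cases $n=4,5$.* Let $P$ be the orthogonal projection of $\mathbb R^6$ onto the rational four-dimensional space $E^\perp$. Then $Pu^j=e$. By (3), $E$ is invariant under cyclic shifts, so $\|Pe^l\|^2=\frac46$ for all $l$. In $E^\perp$ take

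$$f(x)=2ex-19\|x\|^2,\qquad S^k=\Big[\tfrac{Pe^k}{z_k},\dots,\tfrac{Pe^{k+3}}{z_{k+3}},-e\Big],\qquad D=S^0\cap P(\mathbb R^6_+),$$

with $(z_0,\dots,z_3)=(16,32,64,128)$ and $z_{k+4}=2z_k+3z_{k+1}+2z_{k+2}+1$.

On $D$ we have $\|x\|^2\le\frac23(ex)^2$ and $0\le ex\le\frac1{16}$, so $f^*=0$. Furthermore, $f(-e)=-126$ and $zf(Pe^l/z)=2-\frac{38}{3z}\in[1,2]$ for $z\ge16$. By (4), $S^k$ is a simplex with the origin in its interior.

The vector $y$ found in Lemma 3.1 for $\delta=0$ is orthogonal to $E$, so $yPx=yx$. Hence (6) holds for $\ell_{S^k}$ at its five vertices, and therefore on $E^\perp$. As in the lemma, $Pe^{k+4}/z_{k+4}$ is the unique solution of (LP), it has a positive barycentric coordinate at $Pe^k/z_k$, and $\mu(S^k)<0$. Theorem 2.1 applies. For $n=5$, add one variable as in the case $n>6$. □

### Nontermination of the conical algorithm

The conical algorithm [8, 9, 11] starts from a nondegenerate vertex $a$ of the feasible polytope and the cone spanned by the edges at $a$. On each edge of a current cone $K$ it finds the farthest point at which the objective is at least $\gamma$. Let $h_K$ be the affine function that equals 1 at $a$ and 0 at these points. The algorithm minimizes $h_K$ over the feasible points of $K$. If the minimum is nonnegative, $K$ is deleted. Otherwise $K$ is subdivided radially along the ray from $a$ through the minimizer.

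**Theorem 3.3** *There are a strictly concave quadratic program in $\mathbb R^7$ with rational data and a nondegenerate optimal vertex $a$ such that the conical algorithm with ω-subdivisions, started at $a$ with $\gamma$ equal to the optimal value, does not terminate for any selection rule.*

**Proof:** Take $f$ and $S^0$ from (1). Write points of $\mathbb R^7$ as $(x,s)$ and put $a=(0,1)$. For a simplex $S\subset\mathbb R^6$, let $K(S)$ be the cone with apex $a$ over $S\times\{0\}$. For a large integer $M>504$, minimize

$$F(x,s)=f(x)+Ms(1-s)\quad\text{over}\quad D'=K(S^0)\cap\{s\ge0,\ x+se\ge0\}.$$

Only the seven facets of $K(S^0)$ are binding at $a$. So $a$ is a nondegenerate vertex, and $K(S^0)$ is the initial cone.

We first check that $a$ is optimal. A point of $D'$ has $0\le s\le1$ and $x=(1-s)p$ with $p\in S^0$.

- If $s\ge\frac14$, concavity gives $f(x)\ge-126(1-s)$.
- If $s\le\frac14$, then $-s\le x_l\le\frac12+5s<2$ for all $l$, so $f(x)=\sum_lx_l(2-x_l)\ge-18s$.

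In both cases $F\ge0=F(a)$. Thus $\gamma=0$ throughout the run.

For $p\in S^0$, the farthest point with $F\ge0$ on the ray $\{(\tau p,1-\tau):\tau\ge0\}$ has

$$\tau=\frac{M+2ep}{M+\|p\|^2}.$$

At a vertex $p$ of $S\subseteq S^0$ we therefore have

$$Mh_{K(S)}(p,0)=M\Big(1-\frac1\tau\Big)=\frac{f(p)}{1+2ep/M}=:\tilde f(p).$$

For large $M$, $|\tilde f(-u^j)+126|\le\delta$, and $z\tilde f(e^l/z)\in[1,3]$ for all $z\ge2$. So Lemma 3.1 applies to $\ell=Mh_{K(S^k)}(\cdot,0)$ for every $k$, with the simplices $S^k$ generated from (1).

Extend $\lambda$ to the affine function $\Lambda$ on $\mathbb R^7$ with $\Lambda(a)=0$. It is nonnegative on $K(S^k)$. Comparing values on $\{s=0\}$ and at $a$ gives

$$Mh_{K(S^k)}(x,s)=-\kappa+y(x+se)+\eta\Lambda(x,s)+(M+\kappa-ye)\,s .$$

The last coefficient is positive, since $ye\le320$. Hence $(w^{k+4},0)$ is the unique minimizer over $K(S^k)\cap D'$, and the minimum is negative. The cone $K(S^k)$ is not deleted, and its subdivision contains $K(S^{k+1})$. The list of cones is therefore never empty. □

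**Remark 3.1**

(a) In Theorem 3.2, map the vertex $w^3$ to the origin of $\Delta$. Then $w^4\in D$ lies on the facet $ex=1$. So $\Delta$ is the tight initial simplex $\{x\ge0,\ ex\le\max_Dex\}$ proposed in [7].

(b) The theorems concern zero tolerance. They do not conflict with termination for a positive tolerance [11, 12].

(c) They do not cover rules that insert bisections, such as the heuristic of [7], and they leave the dimensions $n\le3$ undecided.

## 4. Finite implementations

The points $w^k$ above keep replacing one another. We now show that this cannot happen when $D$ is a section of the initial simplex.

### Initial simplex

Let $L>0$ be an upper bound for $ex+e(b-Ax)$ on $D$, and put $N=n+m+1$. The affine map

$$\xi(x)=L^{-1}\big(x,\ b-Ax,\ L-ex-e(b-Ax)\big)$$

takes $\mathbb R^n$ onto an affine subspace $H$. It takes $D$ onto $\bar D=\Sigma\cap H$, where $\Sigma$ is the simplex spanned by the $N$ unit vectors. We run the algorithm on $\bar D$ with initial simplex $\Sigma$.

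Call a vertex of a generated simplex $S$ *new* if it has been a subdivision point on the path from $\Sigma$ to $S$, and *old* otherwise. Let $W(S)$ be the set of new vertices. Let $R(S)$ be the intersection of $\bar D$ with the face spanned by the old vertices. Then $R(S)$ is a face of $\bar D$, possibly empty.

All subdivision points will lie in $\bar D$. Since $H$ is affine, it follows that

$$S\cap\bar D=\operatorname{conv}\big(W(S)\cup R(S)\big).\tag{9}$$

Indeed, if a point of $H$ is a convex combination of points of $W(S)\subset H$ and of one further point with positive weight, then that further point also lies in $H$.

### Lower bound estimation and subdivision point

For concave $f$, regarded as a function of the first $n$ coordinates of $\xi$, we keep (LP) and the point $\omega(S)$.

For arbitrary $Q$, use $e\xi=1$ to write $f=\xi G\xi$ with $G$ symmetric. The bound of Horst and Thoai [7] for $S=[v^1,\dots,v^N]$ becomes

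$$d_S(v)=\min_{\xi\in S\cap\bar D}vG\xi,\qquad \mu(S)=\min\Big\{\sum_i\lambda_id_S(v^i):\ \lambda\ge0,\ e\lambda=1,\ \sum_i\lambda_iv^i\in\bar D\Big\}.\tag{10}$$

It is a lower bound because $\xi G\xi=\sum_i\lambda_iv^iG\xi$ for $\xi=\sum_i\lambda_iv^i$. To subdivide $S$, solve the game

$$\theta=\max_{w\in R(S)}\ \min_{\xi\in R(S)}wG\xi=\min_{\xi\in R(S)}\ \max_{w\in R(S)}wG\xi ,\tag{11}$$

which amounts to one linear program and its dual. Update $\gamma$ with an optimal $\bar\xi$ of the right-hand problem. Then subdivide radially at an optimal $\bar w$ of the left-hand problem. If $\bar w$ is an old vertex, this merely makes it new. Initially, $\gamma$ is the value of any feasible point.

### Finiteness of the algorithm

**Theorem 4.1** *Start the algorithm at $\Sigma$, with any selection rule, in either of the following forms:*

*(a) $f$ is any concave function on $\mathbb R^n$, with the bound* (LP) *and ω-subdivision;*

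*(b) $f$ is any quadratic function, with the bound* (10) *and the subdivision point* (11).

*Then the tree has depth at most $n+1$ and at most $1+N+\dots+N^{n+1}$ nodes, and the algorithm stops with $\gamma=f^*$.*

**Proof:** We show that whenever $\mu(S)<\gamma$, the set $R(S)$ is nonempty and contains the subdivision point.

(a) Every new vertex $w$ satisfies $\ell_S(w)=f(w)\ge\gamma>\mu(S)$. By (9), every minimizer of $\ell_S$ on $S\cap\bar D$ lies in $R(S)$.

(b) We prove by induction that $d_S(w)\ge\gamma$ for every new vertex $w$ of $S$. This property persists when $S$ shrinks or $\gamma$ decreases. Suppose that it holds for $S$.

If $R(S)$ is empty, then by (9) only new vertices carry weight in (10), so $\mu(S)\ge\gamma$. Thus $\mu(S)<\gamma$ implies that (11) is well defined. After the update we have $\gamma\le\bar\xi G\bar\xi\le\theta$. Hence

$$\bar wG\xi\ge\gamma\qquad\text{for all }\xi\in R(S).$$

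For $w\in W(S)$, the symmetry of $G$ and $\bar w\in S\cap\bar D$ give

$$\bar wGw=wG\bar w\ge d_S(w)\ge\gamma .$$

By (9), $d_S(\bar w)\ge\gamma$. This completes the induction.

In both cases, each child $S'$ of $S$ loses an old vertex at which the subdivision point has a positive coordinate. So $R(S')$ is a face of $R(S)$ that omits this point, and it has smaller dimension. Since $\dim\bar D\le n$, the set $R(S)$ is empty at depth $n+1$, and no such simplex is subdivided. Each simplex has at most $N$ children. At termination all lower bounds are at least $\gamma$, so $\gamma=f^*$. □

**Remark 4.1**

(a) Some change of the subdivision point is needed for the bound of [7]. For $f(x)=x^2-x$ and $S=D=[0,1]$, its bounding program in the original variable has the unique solution $x=1$. Radial subdivision at this vertex changes nothing.

(b) The node bound in Theorem 4.1 is independent of the numerical data. It is no better than the cost of enumerating the faces of $D$.

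## 5. Illustrative example

For the basic example (1), the formulas of Lemma 3.1 give

$$z_{k+4}=2z_k+3z_{k+1}+2z_{k+2}+1,\qquad \mu(S^k)=-\frac{112+2/z_k+3/z_{k+1}+2/z_{k+2}}{z_{k+4}} .$$

Table 1 follows the subdivision points once around the six edges at the optimal vertex.

*Table 1.* The first simplices of the infinite branch (values rounded).

| $k$ | $\omega(S^k)$ | $\mu(S^k)$ | $f(\omega(S^k))$ |
|---|---|---|---|
| 0 | $e^4/33$ | −3.4545 | 0.0597 |
| 1 | $e^5/65$ | −1.7385 | 0.0305 |
| 2 | $e^0/131$ | −0.8588 | 0.0152 |
| 3 | $e^1/262$ | −0.4284 | 0.0076 |
| 4 | $e^2/524$ | −0.2140 | 0.0038 |
| 5 | $e^3/1048$ | −0.1069 | 0.0019 |

The gap is roughly halved at each step, but it never closes. With slack variables, Theorem 4.1(a) solves the same problem in a tree of depth at most 7.
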